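# Locally Uniform Vertical Developments of the Maximum Eigenvalue Function

Claude

*Autonomous unpublished manuscript*

Oustry proved that, at each fixed point, the ε-subdifferential of the maximum eigenvalue function lies within $O(\varepsilon^{1/2})$ of the subdifferential. We ask what remains of this estimate when it must hold locally uniformly in the point. Nothing remains near a kink, so we consider real symmetric affine pencils of order $n$ whose maximum eigenvalue is everywhere differentiable. The exponent $1/2$ survives in one variable and for $n\le 3$, and it fails for a $4\times4$ pencil in two variables. When the number of variables is unrestricted, the best exponent valid for all these pencils is $2^{-\Theta(n)}$, and so is the best Hölder exponent of the gradient. We also exhibit a compact spectrahedron whose boundary is $C^1$ but not $C^{1,1}$.

Keywords: Convex analysis, approximate subdifferential, maximum eigenvalue, Hölder exponent, spectrahedron

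## 1. Introduction

Let $A(x)=A_0+x_1A_1+\dots+x_mA_m$ be a pencil of real symmetric matrices of order $n$, and let $f(x)=\lambda(A(x))$ be its maximum eigenvalue. In the terminology of Lemaréchal and Zowe [7], a *vertical* development of the convex function $f$ describes, for small $\varepsilon$, the difference

$$W(x,d,\varepsilon):=f'_\varepsilon(x;d)-f'(x;d).$$

Oustry's results [9, Corollary 5.6] give $W=O(\varepsilon^{1/2})$ at every $x$, uniformly in the unit direction $d$. Equivalently, $\partial f$ is *radially Lipschitz*: $\partial f(x+h)$ lies within $O(\|h\|)$ of $\partial f(x)$. His constants involve the inverse of the gap below the maximum eigenvalue, so they need not be locally bounded in $x$. We study how far the estimates can be made uniform in $x$ as well as in $d$.

Near a kink, $W$ does not even tend to zero uniformly (§ 2), so we assume that $f$ is differentiable. We also assume that the pencil is *reduced*, meaning that $I,A_1,\dots,A_m$ are linearly independent. This only removes directions along which $f$ is affine. Let $\mathcal F(m,n)$ be the class of everywhere differentiable functions $\lambda\circ A$, where $A$ is reduced, has order at most $n$, and has between $1$ and $m$ variables.

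For these functions, $W$ has exact order $\varepsilon^{1/2}$ at each point (Proposition 2.1). Given a real $N\ge2$, consider

- the *upper condition* $(U_N)$: for each bounded set $X$ there are $C,\bar\varepsilon>0$ such that
$$W(x,d,\varepsilon)\le C\varepsilon^{1/N}\quad\text{for } x\in X,\ \|d\|=1,\ 0<\varepsilon\le\bar\varepsilon;$$
- the *lower condition* $(L_N)$: for each bounded set $X$ there are $c,\bar\varepsilon>0$ such that
$$W(x,d,\varepsilon)\ge c\,\varepsilon^{1-1/N}\quad\text{for } x\in X,\ \|d\|=1,\ 0<\varepsilon\le\bar\varepsilon.$$

For $N=2$ these are the growth conditions of [9, § 3], made locally uniform. They weaken as $N$ grows. Let $N^+(m,n)$ be the infimum of the $N$ for which all of $\mathcal F(m,n)$ satisfies $(U_N)$, and define $N^-(m,n)$ from $(L_N)$ in the same way.

We prove that $N^\pm(m,n)=2$ exactly when $m=1$ or $n\le3$. In all other cases, with absolute implied constants,

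$$\log N^\pm(m,n)=\Theta\Big(\mu\log\frac{2n}{\mu}\Big),\qquad \mu:=\min\{m,n\}.\tag{1.1}$$

In particular, $\sup_m N^\pm(m,n)=2^{\Theta(n)}$. The lower bounds come from explicit pencils whose maximum eigenvalue is simple everywhere except at one point, where it is double.

The closest earlier results are positive ones under stronger hypotheses. In one variable, the eigenvalues form analytic branches by Rellich's theorem [5, § II.6]; see [11] for the resulting boundary regularity. In several variables, a boundary point of a spectrahedron that lies on no boundary segment has strictly positive curvature if it is a smooth point of the defining polynomial (Netzer and Sanyal [8, Lemma 2.4]), or more generally if the boundary is analytic there (Scheiderer [10, Proposition 4.3]). Our examples show that, on a $C^1$ boundary, the curvatures need not stay away from either $0$ or $\infty$. We know of no earlier example of this kind.

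For upper bounds, the general effective Łojasiewicz inequality of [1] has exponent $(8d)^{2(p+7)}$ for degree $d$ in $p$ variables. Applied through the characteristic polynomial, it cannot give less than $n^{\Theta(m)}$. Dinh and Pham [2] use $m+1$ eigenvectors as auxiliary variables and obtain exponents $2^{O(mn)}$ for other inequalities involving $\lambda\circ A$. We also use eigenvectors as variables, but differentiability lets us work with only three.

Section 2 collects preliminary results. The examples are built in § 3, and the matching upper bounds are proved in § 4. Section 5 draws the consequences for gradients and spectrahedra.

We use the following notation.

- $S$ is the Euclidean unit sphere, $e_1,e_2,\dots$ are the coordinate vectors, and $\mathrm e=\exp(1)$.
- $\partial_\varepsilon f(x):=\{g: f(y)\ge f(x)+\langle g,y-x\rangle-\varepsilon\text{ for all }y\}$, and $f'_\varepsilon(x;\cdot)$ is its support function.
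- $R(x,h):=f(x+h)-f(x)-f'(x;h)$ is the first-order remainder.
- $\delta(x,h):=f(x+h)+f(x-h)-2f(x)$ is the second difference.
- A *top eigenvector* is an eigenvector for the maximum eigenvalue.

## 2. Preliminary results

By [4, Theorem XI.2.1.1],

$$W(x,d,\varepsilon)=\inf_{t>0}\frac{R(x,td)+\varepsilon}{t}.\tag{2.1}$$

For $f=\lambda\circ A$, the set $\partial f(x)$ is the convex hull of the vectors $(u^TA_iu)_{1\le i\le m}$, where $u$ ranges over the unit top eigenvectors of $A(x)$ (see [9, Theorem 5.1]). Thus $f$ is differentiable at $x$ exactly when this vector does not depend on $u$, and then

$$\frac{\partial f}{\partial x_i}(x)=u^TA_iu\quad\text{for every unit top eigenvector }u.\tag{2.2}$$

Recall also that a differentiable convex function is $C^1$, and that a simple eigenvalue is locally analytic.

Suppose that $f$ has a kink at $x$, so that $\kappa:=f'(x;d)+f'(x;-d)>0$ for some $d\in S$. For any $\varepsilon>0$ and all small $t>0$, we have $\partial f(x)\subset\partial_\varepsilon f(x-td)$ and $f'(x-td;d)\le-f'(x;-d)$. Hence $W(x-td,d,\varepsilon)\ge\kappa$. Differentiability is therefore necessary for any $(U_N)$.

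We first describe what happens at a fixed point. The upper estimate below is Oustry's, and the lower one is a pointwise counterpart of the curvature results in [8, 10].

**Proposition 2.1.** *Let $f\in\mathcal F(m,n)$ and fix $x$. There are $c,C>0$ such that, for small $h$, small $\varepsilon>0$ and all $d\in S$,*

$$c\|h\|^2\le R(x,h)\le C\|h\|^2,\qquad c\sqrt\varepsilon\le W(x,d,\varepsilon)\le C\sqrt\varepsilon .$$

*In particular, $f$ is strictly convex.*

**Proof.** By [9, Theorems 3.1 and 3.8], quadratic bounds on $R$ give the corresponding half-order bounds on $W$. The upper bound on $R$ is [9, Corollary 5.6 (ii)]. It remains to bound $R$ from below.

Decompose the space into the top eigenspace of $A(x)$ and its orthogonal complement. By (2.2),

$$A(x+h)-\big(f(x)+f'(x;h)\big)I=\begin{pmatrix}0&B(h)^T\\ B(h)&G(h)-\Lambda\end{pmatrix},\tag{2.3}$$

where $B$ and $G$ are linear and $\Lambda\succ0$. The complement is nonzero because $A$ is reduced. The maximum eigenvalue of (2.3) is $R(x,h)$.

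Suppose that $B(d)=0$ for some $d\ne0$. Then $G(d)\neq0$, since $A$ is reduced, and

$$R(x,td)=\max\{0,\psi(t)\},\qquad\psi(t):=\lambda(tG(d)-\Lambda).$$

The convex function $\psi$ is negative at $0$ and unbounded above on $\mathbb R$. It therefore has a zero, at which $\max\{0,\psi\}$ has a kink. This contradicts differentiability.

So $B$ is injective: for some $c_0>0$ and every $h$, there is a unit vector $u$ with $\|B(h)u\|\ge c_0\|h\|$. Put $\eta:=1/(1+\|\Lambda\|)$. For small $h$, the Rayleigh quotient of (2.3) at $(u,\eta B(h)u)$ is at least $\frac\eta2\|B(h)u\|^2$. ☐

The next lemma adapts the horizontal/vertical correspondence of [9, § 3] to other exponents and to a moving point.

**Lemma 2.2.** *Let $f$ be convex and differentiable on $\mathbb R^m$, and let $N\ge2$. The following are equivalent:*

*(a) $f$ satisfies $(U_N)$;*

*(b) $\nabla f$ is Hölder continuous of exponent $1/(N-1)$ on bounded sets;*

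*(c) for each $i$, $\delta(x,te_i)=O(t^{N/(N-1)})$ as $t\downarrow0$, uniformly for $x$ in bounded sets.*

*Moreover, $(L_N)$ holds if for each bounded $X$ there are $c,\rho>0$ with $\delta(x,h)\ge c\|h\|^N$ for $x\in X$ and $\|h\|\le\rho$.*

**Proof.** [(a) ⇒ (b)]. Put $\Delta:=\|\nabla f(x+h)-\nabla f(x)\|$. By convexity, $\nabla f(x+h)\in\partial_\varepsilon f(x)$ with $\varepsilon=\Delta\|h\|$. For small $h$ this gives $\Delta\le C(\Delta\|h\|)^{1/N}$, which is (b).

[(b) ⇒ (c)]. Apply the mean value theorem.

[(c) ⇒ (a)]. We have $R(x,\pm te_i)\le\delta(x,te_i)$. Taking $t=\varepsilon^{1-1/N}$ in (2.1) gives the estimate for $d=\pm e_i$. It extends to all $d\in S$ because $W(x,\cdot,\varepsilon)$ is sublinear.

For the last assertion, $R(x,td)\ge\delta(x+\frac t2d,\frac t2d)\ge c't^N$ for small $t$, uniformly for bounded $x$ and $d\in S$. Put $t_*:=\varepsilon^{1/N}$. For $t\le t_*$, the quotient in (2.1) is at least $\varepsilon/t_*$. For $t\ge t_*$, it is at least $R(x,t_*d)/t_*$ by convexity. Hence $W\ge\min\{1,c'\}\,\varepsilon^{1-1/N}$ for small $\varepsilon$. ☐

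## 3. Lower bounds on the exponents

Our examples have sections that are almost constant on an interval and almost have a kink at its end. The flat part defeats the lower condition, and the near-kink defeats the upper one.

**Lemma 3.1.** *Let $f$ be convex and differentiable on $\mathbb R^{r}\times\mathbb R$, and let $\nu>2$ and $\kappa>0$. Suppose that for small $t>0$ there are a point $x(t)$, tending to $0$ with $t$, and numbers $s(t)$ and $\gamma(t)\ge t$ such that*

$$f(x(t),\pm t)\le s(t),\tag{3.1}$$

$$f(x(t),y)\ge s(t)-\kappa t^\nu+\gamma(t)\max\{0,y-t\}\quad\text{for all }y\in\mathbb R.\tag{3.2}$$

*Then $(U_N)$ and $(L_N)$ both fail for every $N<\nu$.*

**Proof.** Put $\varepsilon:=\kappa t^\nu$ and $d:=e_{r+1}$. At any point $z$,

$$W(z,d,\varepsilon)+W(z,-d,\varepsilon)=f'_\varepsilon(z;d)+f'_\varepsilon(z;-d).$$

At $z=(x(t),t)$, the hypotheses and (2.1) give $f'_\varepsilon(z;d)\ge\gamma(t)$ and $f'_\varepsilon(z;-d)\ge0$. The sum is thus at least $t=(\varepsilon/\kappa)^{1/\nu}$, which excludes $(U_N)$.

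At $z=(x(t),0)$, the step $t$ in (2.1) gives $f'_\varepsilon(z;\pm d)\le2\varepsilon/t$. The sum is thus at most $4\kappa^{1/\nu}\varepsilon^{1-1/\nu}$, which excludes $(L_N)$. ☐

### 3.1. A pencil of order four

We keep a homogenizing variable $\sigma$ for use in § 5:

$$Q(\sigma,x,y):=\begin{pmatrix}0&x&0&0\\ x&-\sigma&x&0\\ 0&x&-4\sigma&2y\\ 0&0&2y&0\end{pmatrix}.$$

**Proposition 3.2.** *The function $\lambda\circ Q$ is differentiable on $\mathbb R^3\setminus\{0\}$ and analytic off the ray $\{x=y=0,\ \sigma\ge0\}$. The function $f(x,y):=\lambda(Q(1,x,y))$ belongs to $\mathcal F(2,4)$ and violates $(U_N)$ and $(L_N)$ for every $N<3$.*

**Proof.** A symmetric tridiagonal matrix with nonzero off-diagonal entries has simple spectrum. This covers $xy\ne0$. If $x\neq0=y$, the leading $3\times3$ block has a simple positive maximum eigenvalue, and the remaining block is $0$. If $x=0$, the eigenvalues are $0$, $-\sigma$ and $-2\sigma\pm2\sqrt{\sigma^2+y^2}$, and the largest is simple unless $y=0$ and $\sigma\ge0$.

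At $(\sigma,0,0)$ with $\sigma>0$, the top eigenspace is spanned by $e_1$ and $e_4$. The quadratic form of every value of $Q$ vanishes on this plane, so $\lambda\circ Q$ is differentiable there. The pencil $Q(1,\cdot,\cdot)$ is clearly reduced.

The two diagonal $2\times2$ blocks of $Q(1,x,y)$ have maximum eigenvalues

$$\varphi_1(x)=\tfrac12\big(\sqrt{1+4x^2}-1\big),\qquad\varphi_2(y)=2\sqrt{1+y^2}-2 .$$

Both functions are convex, $\varphi_i(t)=t^2+O(t^4)$, and $f\ge\max\{\varphi_1,\varphi_2\}\ge0$.

Let $u$ be a unit top eigenvector at $(t,\pm t)$. The two middle rows of the eigenvalue equation give $u_2,u_3=O(t)$. Hence

$$f(t,\pm t)\le\max\{\varphi_1(t),\varphi_2(t)\}+2t|u_2u_3|\le t^2+Ct^3$$

for some $C>0$. Lemma 3.1 applies with $x(t)=t$, $s(t)=t^2+Ct^3$, $\gamma(t)=\varphi_2'(t)\sim2t$, $\kappa=2C$ and $\nu=3$. ☐

### 3.2. Pencils of large order

The equations $x_{i+1}=x_i^k$ are the classical source of large Łojasiewicz exponents (see [6] and [1, Example 1]). We encode them as linear relations between the entries of an eigenvector. We then use these relations to couple two copies of a pencil. The coupling prevents the two largest eigenvalues from crossing away from the origin, but it is extremely weak along one curve.

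Fix integers $r\ge1$ and $k\ge2$. Let $J$ be the $k\times k$ matrix with ones just above and below the diagonal and zeros elsewhere. Write $v\in\mathbb R^{rk}$ as $(v_{i,j})$, with $1\le i\le r$ and $1\le j\le k$. For $x\in\mathbb R^r$, put

$$P(x):=\operatorname{diag}(x_1J,\dots,x_rJ),\qquad b(x):=(x_1e_1,\dots,x_re_1)\in\mathbb R^{rk},$$

$$T(x,y):=\begin{pmatrix}0&y&b(x)^T\\ y&-1&0\\ b(x)&0&P(x)-I\end{pmatrix},\qquad\tau(x,y):=\lambda(T(x,y))\ge0 .$$

The matrix $T$ acts on vectors $w=(\alpha,\beta,v)\in\mathbb R\times\mathbb R\times\mathbb R^{rk}$. Changing the sign of $\beta$ shows that the convex function $\tau(x,\cdot)$ is even, so $\tau(x,y)\ge\tau(x,0)$.

Define the linear map $\Phi:\mathbb R^{rk}\to\mathbb R^r$ by

$$(\Phi v)_i:=v_{i,k}-v_{i+1,1}\quad(i<r),\qquad(\Phi v)_r:=v_{r,k}.$$

Our pencil $A(x,y)$, of order $2rk+4$, is the matrix of the quadratic form

$$(w,w')\longmapsto w^TT(x,x_1)\,w+w'^{\,T}T(x,y)\,w'-\|\Phi(v-v')\|^2,\tag{3.3}$$

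where $w'=(\alpha',\beta',v')$. Its linear part has zero diagonal and contains each variable as an entry, so it is reduced. In this subsection $f:=\lambda\circ A$.

**Lemma 3.3.** *If $s\ge\tau(x,0)$, then $M:=(1+s)I-P(x)$ is positive definite. With $M_i:=(1+s)I-x_iJ$, the vector $\bar v:=M^{-1}b(x)$ satisfies*

$$\bar v_{i,1}=x_i\,(M_i^{-1})_{11},\qquad\bar v_{i,k}=\frac{x_i^k}{\det M_i}.\tag{3.4}$$

*Moreover, $\Phi\bar v=0$ only if $x=0$.*

**Proof.** Each $M_i$ is a principal submatrix of $sI-T(x,0)\succeq0$. Suppose that $M_iu=0$ with $u\ne0$. Then $x_i\ne0$, and $u$ is an eigenvector of $J$, so $u_1\ne0$. Extended by zeros, $u$ annihilates the quadratic form of $sI-T(x,0)$ and hence lies in its kernel. The first row gives $x_iu_1=0$, a contradiction. Thus $M\succ0$.

Formula (3.4) follows from Cramer's rule. It shows that each of $\bar v_{i,1}$ and $\bar v_{i,k}$ vanishes exactly when $x_i=0$. So $\Phi\bar v=0$ forces $x_r=0$, then $x_{r-1}=0$, and so on. ☐

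**Proposition 3.4.** *The maximum eigenvalue of $A(x,y)$ is simple for $(x,y)\ne0$. At the origin it is double, and $f$ is differentiable there.*

**Proof.** Let $x\ne0$ and $s:=f(x,y)$. A top eigenvector $w$ of $T(x,0)$ has $\beta=0$, so testing (3.3) at $(w,w)$ gives $s\ge\tau(x,0)$. Lemma 3.3 therefore applies.

Let $(w,w')$ lie in the top eigenspace of $A(x,y)$ and satisfy $\alpha'=0$. It suffices to show that this vector is zero. The rows of $\beta'$ and $\alpha'$ give $\beta'=0$ and $b(x)^Tv'=0$. The rows of $v$ and $v'$ give

$$Mv+\Phi^T\Phi(v-v')=\alpha\,b(x),\qquad Mv'=\Phi^T\Phi(v-v').$$

Hence $M(v+v')=\alpha\,b(x)$, and

$$0=\alpha\,b(x)^Tv'=(v+v')^TMv'=\|\Phi(v-v')\|^2+2\,v'^{\,T}Mv'.$$

It follows that $v'=0$, $\Phi v=0$ and $v=\alpha\bar v$. Since $\Phi\bar v\ne0$, we get $\alpha=0$ and $v=0$. Finally, $(1+s)\beta=x_1\alpha=0$.

For $x=0$, the form (3.3) equals

$$2y\alpha'\beta'-\beta'^2-\beta^2-\|v\|^2-\|v'\|^2-\|\Phi(v-v')\|^2 .$$

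If $y\ne0$, it has exactly one positive eigenvalue. If $y=0$, its top eigenspace is the $(\alpha,\alpha')$-plane. The form (3.3) vanishes on that plane for all $(x,y)$, so $\partial f(0)=\{0\}$. ☐

**Theorem 3.5.** *For $r\ge1$ and $k\ge2$, the function $f$ belongs to $\mathcal F(r+1,2rk+4)$ and is analytic away from the origin. It violates both $(U_N)$ and $(L_N)$ for every $N<2k^r$.*

**Proof.** The first sentence follows from Proposition 3.4. For the second, we check the hypotheses of Lemma 3.1 with $\nu:=2k^r$.

The maximum eigenvalue of $T(0,0)$ is simple, so $\tau$ is analytic near the origin. Take $s=\tau(x,x_1)$ in Lemma 3.3. Then (3.4) reads

$$\bar v_{i,1}=x_i\,a_i(x),\qquad\bar v_{i,k}=x_i^k\,c_i(x),$$

where $a_i$ and $c_i$ are analytic near $0$ and $a_i(0)=c_i(0)=1$. The first $r-1$ entries of $\Phi\bar v$ vanish when

$$x_{i+1}\,a_{i+1}(x)-x_i^k\,c_i(x)=0\qquad(1\le i<r).$$

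Since $k\ge2$, the Jacobian of this system with respect to $(x_2,\dots,x_r)$ is the identity at $0$. The implicit function theorem gives a curve of solutions $x(t)\to0$ with $x_1(t)=t$. (For $r=1$ there is nothing to solve.) Along it, $x_i(t)\sim t^{k^{i-1}}$, and so

$$\|\Phi\bar v\|^2=\bar v_{r,k}^2\sim t^\nu .$$

Put $s(t):=\tau(x(t),t)$. Dropping the last term of (3.3) and using that $\tau$ is even in $y$, we obtain (3.1).

The eigenvalue equations show that $T(x(t),t)$ has a unit top eigenvector $w=(\alpha,\beta,\alpha\bar v)$ with $\alpha>0$ and $\beta=\alpha t/(1+s(t))$. As $t\downarrow0$, we have $\alpha\to1$ and $\gamma(t):=2\alpha\beta\sim2t$. Testing (3.3) at $(w,0)$ and at $(0,w)$ gives, for small $t$ and all $y$,

$$f(x(t),y)\ge s(t)-2t^\nu,\qquad f(x(t),y)\ge s(t)+\gamma(t)(y-t)-2t^\nu .$$

This is (3.2) with $\kappa=2$. ☐

## 4. Upper bounds on the exponents

We bound the algebraic degree of the extreme values of the second difference $\delta$. By (2.2), these values are critical values described by three eigenvectors, whatever the multiplicities of the eigenvalues. In counting critical values, we can then drop the requirement that the eigenvalues be maximal.

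### 4.1. The general bound

We need the following form of the bihomogeneous Bézout inequality.

**Lemma 4.1.** *Let $a\ge1$, $b\ge3$ and $\ell:=\min\{a,b\}$. Let $Z\subset\mathbb C^a\times\mathbb C^b$ be defined by $b$ equations that are affine in each group of variables separately, together with $a$ equations of degree at most two in the second group alone. Then $Z$ has at most $(2\mathrm eb/\ell)^\ell$ irreducible components.*

**Proof.** If $a>b$, replace the last $a$ equations by $b+1$ generic linear combinations of them. This preserves their zero set, since each new combination lowers the dimension of the extraneous solutions. Now homogenize the equations in $\mathbb P^a\times\mathbb P^b$ to bidegrees $(1,1)$ and $(0,2)$.

We use two standard facts about the Chow ring $\mathbb Z[\xi,\eta]/(\xi^{a+1},\eta^{b+1})$ of this product [3, Chapters 2 and 8]. First, an irreducible subvariety $Y$ has class $[Y]=\sum c_{ij}\xi^i\eta^j$, with nonnegative integer coefficients that are not all zero. Second, if a hypersurface of bidegree $(p,q)$ does not contain $Y$, then $(p\xi+q\eta)[Y]$ is the sum of the classes of the components of the intersection, with positive integer multiplicities.

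Fix $\theta\in(0,1]$ and give $Y$ the weight $\sum c_{ij}\theta^i$, which is at least $\theta^a$. Start with the whole space, of weight $1$, and impose the equations one at a time. At each step, keep the varieties contained in the new hypersurface, and replace each of the others by the components of its intersection with it. The total weight is multiplied by at most $1+\theta$ for bidegree $(1,1)$, and by at most $2$ for bidegree $(0,2)$. The closure of every component of $Z$ appears in the final list.

If $a\le b$, take $\theta=a/b$. The number of components is at most

$$\theta^{-a}(1+\theta)^b\,2^a\le(2\mathrm eb/a)^a .$$

If $a>b$, take $\theta=1$. The number is at most $2^{2b+1}\le(2\mathrm e)^b$. ☐

Define

$$D(a,n):=(6\mathrm en/\ell)^\ell,\qquad\ell:=\min\{a,3n\}.$$

This quantity is nondecreasing in both arguments and is at most $(2\mathrm e)^{3n}$.

**Theorem 4.2.** *Every $f\in\mathcal F(m,n)$ satisfies $(U_N)$ with $N=D(m+3,n)$, and $(L_N)$ with $N=D(2m+2,n)$.*

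**Proof.** By monotonicity, we may assume that the pencil has exactly $m$ variables and order $n$. Fix a cube $X=[-\rho,\rho]^m$, and let $\omega$ be one of the functions

$$\omega_i^+(t):=\max_{x\in X}\delta(x,te_i),\qquad\omega^-(t):=\min\{\delta(x,h):x\in X,\ \|h\|_\infty=t\}.$$

Put $D:=D(m+3,n)$ in the first case and $D:=D(2m+2,n)$ in the second.

The function $\omega$ is semialgebraic. It is positive for $t>0$ because $f$ is strictly convex, and it is $o(t)$ because $f$ is $C^1$. Hence $\omega(t)\sim ct^q$ as $t\downarrow0$, with $c>0$ and $q>1$ (see [2, Lemma 2.2]). By our Lemma 2.2, it suffices to prove

$$\frac{D}{D-1}\le q\le D.\tag{4.1}$$

*Step 1: the critical equations.* For each $t$, choose an optimal pair $(x,h)$, where $h=te_i$ in the case of $\omega_i^+$. Freeze the coordinates of $x$ equal to $\pm\rho$. For $\omega_i^+$, also freeze all of $h$. For $\omega^-$, also freeze the coordinates of $h$ equal to $\pm t$. Along some sequence of values $t\downarrow0$, the frozen coordinates and their signs are the same.

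Let $z\in\mathbb R^p$ collect the other coordinates. Then $p\le m$ for $\omega_i^+$, and $p\le2m-1$ for $\omega^-$. For $j\in\{-1,0,1\}$, the matrix $M_j(t,z):=A(x+jh)$ is affine in $(t,z)$. With $c_{\pm1}:=1$ and $c_0:=-2$, we have $\delta(x,h)=\sum_jc_j\lambda(M_j)$.

This expression is differentiable in $z$, and its gradient vanishes at the optimum. Choose unit top eigenvectors $u_j$ there and put $s_j:=\lambda(M_j)$. By (2.2), we obtain a solution of

$$\begin{aligned}
&M_j(t,z)\,u_j=s_ju_j,\qquad u_j^Tu_j=1&&(j=-1,0,1),\\
&\sum_jc_j\,u_j^T\frac{\partial M_j}{\partial z_l}\,u_j=0&&(l=1,\dots,p).
\end{aligned}\tag{4.2}$$

Let $Z$ be the set of all complex solutions $(t,z,s,u)$ of (4.2), and define $\pi(t,z,s,u):=(t,\sum_jc_js_j)$. Then $(t,\omega(t))\in\pi(Z)$ along our sequence.

*Step 2: the image has dimension one.* Fix $t\in\mathbb C$ and consider a differentiable path of solutions. Differentiating $M_ju_j=s_ju_j$ and multiplying by $u_j^T$ gives $\dot s_j=u_j^T\dot M_ju_j$, since $M_j$ is symmetric. The second line of (4.2) then gives $\sum_jc_j\dot s_j=0$.

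The regular locus of an irreducible complex variety is connected and dense. So, for fixed $t$, the sum $\sum_jc_js_j$ is constant on each irreducible component of the solution set. The constructible set $\pi(Z)\subset\mathbb C^2$ therefore meets every line $t=\text{const}$ in finitely many points. Being infinite, it differs by a finite set from an algebraic curve $\mathcal C$.

*Step 3: the degree of the curve.* A generic line meets $\pi(Z)$ in exactly $\deg\mathcal C$ points. The preimage of this line in $Z$ thus has at least $\deg\mathcal C$ irreducible components.

The line confines $(t,z,s)$ to an affine space of dimension $p+3$. On the product of this space with $\mathbb C^{3n}$, system (4.2) consists of $3n$ equations that are affine in each group and $p+3$ equations of degree at most two in $u$ alone. Lemma 4.1 gives

$$\deg\mathcal C\le D(p+3,n)\le D .$$

*Step 4: the exponent.* A nonzero polynomial of degree at most $D$ vanishes at $(t,\omega(t))$ along a sequence tending to zero. Since $\omega(t)\sim ct^q$, two of its monomials must have the same order in $t$. Hence $q=q_1/q_2$ with positive integers $q_1,q_2$ and $q_1\le D$. As $q>1$, we have $1\le q_2\le q_1-1$, and (4.1) follows. ☐

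### 4.2. Comparison of the bounds

We first settle the small cases.

**Proposition 4.3.** *If $m=1$ or $n\le3$, every $f\in\mathcal F(m,n)$ satisfies $(U_2)$ and $(L_2)$.*

**Proof.** Let $m=1$. By Rellich's theorem, on each side of a given point, $f$ agrees locally with a function that is analytic across that point. Proposition 2.1 makes the two one-sided second derivatives positive. Thus $f''$ lies between two positive constants on a punctured neighbourhood, while $f'$ is continuous.

Let $n\le3$. If the maximum eigenvalue is not simple at $x$, then the order is $3$ and the multiplicity is $2$. In (2.3), $G(h)$ and $\Lambda$ are then scalars, and

$$R(x,h)=\tfrac12\Big(G(h)-\Lambda+\sqrt{(G(h)-\Lambda)^2+4\|B(h)\|^2}\Big).$$

This is analytic near $h=0$. So $f$ is analytic everywhere, and its Hessian is positive definite by Proposition 2.1.

In both cases, compactness gives $c\|h\|^2\le\delta(x,h)\le C\|h\|^2$ for bounded $x$ and small $h$. Apply Lemma 2.2. ☐

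We can now prove the results announced in § 1, including (1.1).

**Theorem 4.4.** *Let $m\ge1$ and $n\ge2$. Each of the following statements holds for both $N^+$ and $N^-$.*

*(i) $N^\pm(m,n)=2$ if $m=1$ or $n\le3$. Otherwise $N^\pm(m,n)\ge3$.*

*(ii) If $m\ge2$, $n\ge4$ and $\mu=\min\{m,n\}$, then*

$$\Big(\frac{2n}{\mu}\Big)^{\mu/80}\le N^\pm(m,n)\le\Big(\frac{2\mathrm en}{\mu}\Big)^{3\mu}.$$

*(iii) If $n\ge4$, then*

$$2\cdot3^{\lfloor(n-4)/6\rfloor}\le\sup_mN^\pm(m,n)\le(2\mathrm e)^{3n}.$$

**Proof.** [(i)] Combine Propositions 4.3 and 3.2.

[(ii)] Both $m+3$ and $2m+2$ are at most $3m$. Theorem 4.2 gives the upper bound $D(3m,n)=(2\mathrm en/\mu)^{3\mu}$.

If $n<16$, the stated lower bound is less than $2$ and there is nothing to prove. If $n\ge16$, take $r:=\lceil\mu/16\rceil$ and $k:=\lfloor n/(4r)\rfloor$. Then $r\le\mu-1$ and $r\le n/8$, so $k\ge2$ and $2rk+4\le n$. Also $k\ge n/(8\mu)$, whence $k^5\ge16k\ge2n/\mu$. Theorem 3.5 gives $N^\pm(m,n)\ge k^r\ge(2n/\mu)^{\mu/80}$.

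[(iii)] The upper bound follows from Theorem 4.2. The lower bound is trivial for $n<10$. For $n\ge10$, apply Theorem 3.5 with $k=3$ and $r=\lfloor(n-4)/6\rfloor$. ☐

## 5. Application to gradients and spectrahedra

When $\lambda\circ A$ is differentiable, [9, Corollary 5.6 (iii)] says that its gradient is radially Lipschitz at every point. The next result shows how much continuity is guaranteed between two moving points.

**Corollary 5.1.** *(i) If $A$ is any pencil of order $n$ and $f=\lambda\circ A$ is everywhere differentiable, then $\nabla f$ is Hölder continuous of exponent $(2\mathrm e)^{-3n}$ on bounded sets.*

*(ii) For each $r\ge1$ there is such a pencil, of order $6r+4$, for which $\nabla f$ is not Hölder continuous near the origin with any exponent greater than $1/(2\cdot3^r-1)$.*

**Proof.** Let $E$ be the space of directions $d$ for which $\sum_id_iA_i$ is a multiple of $I$. Translation along $E$ changes $f$ by a linear function of the translation. Either $E^\perp=\{0\}$ and $f$ is affine, or the restriction of $A$ to $E^\perp$ is reduced. So (i) follows from Theorem 4.2 and Lemma 2.2. For (ii), use Theorem 3.5 with $k=3$ and Lemma 2.2, recalling that $f$ is analytic away from the origin. ☐

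The epigraphs $\{(x,s):A(x)\preceq sI\}$ of the functions in (ii) are unbounded spectrahedra with $C^1$ boundary. The pencil of § 3.1 gives a compact example.

**Corollary 5.2.** *The spectrahedron*

$$K:=\{(\sigma,x,y)\in\mathbb R^3:\ Q(\sigma,x,y)+\tfrac54\sigma I\preceq I\}$$

*is compact. Its boundary is a $C^1$ surface, analytic except at one point. Its unit normal is not Hölder continuous with any exponent greater than $1/2$.*

**Proof.** For $z=(\sigma,x,y)\ne0$, the matrix $Q(z)+\frac54\sigma I$ is nonzero and has trace zero. Its maximum eigenvalue $g(z)$ is therefore positive. As $g$ is positively homogeneous, $K=\{g\le1\}$ is compact. On the boundary we have $\langle\nabla g(z),z\rangle=1$, so the regularity statements follow from Proposition 3.2 and the implicit function theorem.

Let $\mathbf n$ be the outer unit normal and put $\hat z:=z/g(z)$. Then

$$\nabla g(z)=\frac{\mathbf n(\hat z)}{\langle\mathbf n(\hat z),\hat z\rangle}.$$

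A Hölder exponent greater than $1/2$ for $\mathbf n$ would pass to $\nabla g$ on bounded subsets of the plane $\sigma=1$. By Lemma 2.2, this contradicts Proposition 3.2. ☐

## 6. Conclusion

The half-order development of [9] is uniform in the direction, but it cannot be made locally uniform in the point, even for a differentiable maximum eigenvalue that is multiple at only one point. For differentiable pencils of order $n$, the best locally uniform substitute for $\varepsilon^{1/2}$ is $\varepsilon^{1/N}$ with $N=2^{\Theta(n)}$. For reduced pencils, the lower growth condition deteriorates on the same scale.

Our bounds determine $\log N^\pm$ only up to absolute constant factors, and we have not found the base of the exponential. For fixed $m\ge2$, Theorems 3.5 and 4.2 place $N^+(m,n)$ between constant multiples of $n^{m-1}$ and $n^{m+3}$, and $N^-(m,n)$ between constant multiples of $n^{m-1}$ and $n^{2m+2}$. The exact powers remain open.
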